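# Exact marginalization of mixture weights without subtraction, at the exponent of the FFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a mixture of $K$ known densities whose weights have a Beta, Dirichlet or Beta-Liouville prior. A dynamic program computes the marginal likelihood exactly with $O(n^K)$ operations on nonnegative numbers. The FFT saves a factor of almost $n$, but it subtracts and can lose all accuracy. We show that the saving does not require subtraction. For every fixed $K\ge2$, fixed prior and $\varepsilon>0$, we construct a circuit of $O(n^{K-1+\varepsilon})$ additions and multiplications of nonnegative numbers that returns the marginal likelihood exactly. Its real constants do not depend on the data, and their precomputation is not counted. For two components this replaces $O(n^2)$ by $O(n^{1+\varepsilon})$. The main step is an exact subtraction-free circuit of size $O(N^{1+\varepsilon})$ for a length-$N$ convolution followed by a Gaussian blur of variance $N$, although the convolution alone needs quadratic size. The exponent $K-1$ is optimal among circuits that combine the observations along a fixed binary tree, even if they subtract. For $K=2$ it is optimal among all circuits. The hidden constants are large, so this is a complexity result.

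## 1 Introduction

Suppose that a stratum of a hierarchical dataset contains observations $x_1,\dots,x_n$ from a mixture of known densities $f_1,\dots,f_K$. The weight vector $\mathbf w$ has a Beta-Liouville prior, a family that includes the Dirichlet and Beta distributions. With $F_{ij}=f_j(x_i)\ge0$, the marginal likelihood of the stratum is

$$Z(F)=\mathbb E\Big[\prod_{i=1}^n\sum_{j=1}^K w_jF_{ij}\Big]=\sum_{|\mathbf c|=n}M(\mathbf c)\,\mathbb E[\mathbf w^{\mathbf c}],$$

where $M(\mathbf c)$ is the coefficient of $\mathbf w^{\mathbf c}$ in the product. Posterior moments and local false discovery rates are ratios of quantities of this form.

Three kinds of deterministic algorithms are available.

- **Dynamic programming.** Meshcheryakov (2026) builds the array $M$ one observation at a time in $O(Kn^K)$ operations. Nothing is subtracted, so the computation runs stably in the log-domain. The same exponent occurs in the two-component algorithm of van Erven and Szabó (2021). For the flat prior it also occurs in the queueing algorithm RECAL (Conway and Georganas, 1986; see Casale, 2017).
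- **Fast polynomial multiplication.** For $K=2$ the FFT needs $O(n\log^2n)$ operations, and its routine multivariate version needs $O(n^{K-1}\log^2n)$. It relies on cancellation. Meshcheryakov (2026) reports an error of about 200 in $\log Z$ at $n=200$, and recommends the quadratic algorithm.
- **Discretizing the prior.** For $K=2$ and sufficiently regular priors, van Erven and Szabó (2021) reach any fixed relative accuracy in $O(n^{3/2})$ log-domain operations. The answer is approximate, and the cost grows with the accuracy.

We ask how fast an algorithm can be if it is both exact and free of cancellation. A **positive circuit** is a straight-line program in which every gate is either a product $xy$ or a combination $\lambda x+\lambda'y$ with real constants $\lambda,\lambda'\ge0$. Here $x,y$ are inputs or earlier gates. Its size counts inputs, gates and outputs. There are no comparisons or divisions, and in the log-domain each gate is an addition or a weighted log-sum-exp. The constants may depend on $n$, $K$ and the prior, and we do not count the work of tabulating them. Fomin, Grigoriev and Koshevoy (2016) discuss such models and their connection with round-off.

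The obstacle is that a positive circuit for convolution must have quadratic size (Schnorr, 1976; Jerrum and Snir, 1982). We avoid it by keeping only a blurred copy of $M$.

Our main borrowed tool is due to Hrubeš (2020): a positive circuit can simulate a signed one, provided that a sufficiently large positive polynomial is added to the output. Here no extra term may remain in the answer. We therefore use the simulation only for exponentially small errors, and take the added polynomial out of the main term. Blurring before subsampling (Burt and Adelson, 1983; Dutt and Rokhlin, 1993) and exponential tilting before an FFT (Keich, 2005) are familiar from approximate computation. Our lower bounds adapt the rank argument of Nisan (1991) and the monomial counting of Schnorr (1976).

Throughout, $K$ and the prior are fixed. The paper proceeds as follows.

1. We construct a positive circuit of size $O(N^{1+\varepsilon})$ for Gaussian-blurred convolution (Theorem 1), and use it to merge blocks of observations in the two-component model.
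2. We take tensor powers of this construction to compute $Z$ with a positive circuit of size $O(n^{K-1+\varepsilon})$ for every $K\ge2$ (Theorem 2). Posterior summaries and a data-independent round-off bound follow.
3. We prove that circuits following a fixed binary tree need size $\Omega(n^{K-1})$. They need size $\Omega(n^K)$ if they add one observation at a time, or if they are positive and output the array $M$ (Propositions 3 and 4).

## 2 The special case of 2-component mixtures

Write $f_i=F_{i1}$ and $g_i=F_{i2}$. For a block $A$ of observations, put

$$Q_A(x)=\prod_{i\in A}(g_i+f_ix)=\sum_m e_A(m)\,x^m .$$

The likelihood of the block at weight $w$ is $(1-w)^{|A|}Q_A(w/(1-w))$. Merging two blocks convolves their sequences $e_A$. We first develop the tools that will replace this convolution.

### 2.1 Signed numbers in a positive circuit

A positive circuit is *linear* if it has no products. It is *bilinear* if it has the form $(u,v)\mapsto\Phi_3(\Phi_1u\circ\Phi_2v)$, where the $\Phi_l$ are positive linear circuits and $\circ$ is the entrywise product. Reversing the wires of a positive linear circuit computes the transposed matrix and changes the size by at most a constant factor.

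The **cost** of a nonnegative tensor $T(i,j,k)$ is the least total size of positive linear circuits $\Phi_1,\Phi_2,\Phi_3$ with

$$T(i,j,k)=\sum_r\Phi_1(r,i)\,\Phi_2(r,j)\,\Phi_3(r,k).$$

By transposition, this is within a constant factor of the size of the best positive bilinear circuit for $T$, whichever index is the output. If one side of $T$ has length one, it is within a constant factor of the size of the best positive linear circuit for the resulting matrix.

Cost is subadditive. Composing one index with a positive linear circuit adds at most the size of that circuit. In particular, the following operations add only a constant times the sum of the side lengths: restriction, extension by zero, and *rescaling*, by which we mean entrywise multiplication by a nonnegative rank-one tensor.

We say that a signed quantity $x$ is **carried on** $\sigma$ if both $\sigma+x$ and $\sigma-x$ are gates. Suppose that $x$ is carried on $\sigma$ and $x'$ on $\sigma'$. With $O(1)$ further gates we can carry:

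- $x$ on $\lambda\sigma$ for any constant $\lambda\ge1$, since $\sigma$ is the average of two gates;
- $\lambda x+\lambda'x'$ on $|\lambda|\sigma+|\lambda'|\sigma'$, for any real constants $\lambda,\lambda'$;
- $xx'$ on $\sigma\sigma'$, since $2(\sigma\sigma'\pm xx')=(\sigma+x)(\sigma'\pm x')+(\sigma-x)(\sigma'\mp x')$.

These rules are a quantitative form of the simulation of Hrubeš (2020).

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $x,x'$ be sequences of length at most $N$, where $N\ge2$, with all entries carried on $\sigma$ and $\sigma'$ respectively. A positive bilinear circuit of size $O(N\log N)$ carries all entries of $x*x'$ on $N^{c_0}\sigma\sigma'$. If instead $x'$ consists of constants of modulus at most $\kappa$, a positive linear circuit of that size carries $x*x'$ on $N^{c_0}\kappa\sigma$.*

*Proof.* In real arithmetic, FFT convolution consists of $O(\log N)$ linear layers and one layer of products. The linear layers have fan-in two and constants of modulus at most one. Under the rules above, each of them at most doubles the carrier. If $x'$ is constant, its Fourier coefficients are constants of modulus at most $N\kappa$. ∎

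Consider a box with coordinates $a,b,c\ge0$ and sides at most $W$, where $W\ge2$. Call a tensor on it **simple, of height $\kappa$**, if it has the form

$$\rho(a,b,c)\;p(b+c)\;q\big(a\pm(b+c)\big),$$

where $\rho$ has rank one and $\max|\rho|\cdot\max|p|\cdot\max|q|\le\kappa$. The factors may have either sign.

**Lemma 2 (Absorption).** *There is an absolute constant $c_1$ with the following property. If $E$ is a sum of $m$ simple tensors whose heights add up to at most $W^{-c_1}$, then the tensor with entries $1+E(a,b,c)$ has cost $O(mW\log W)$.*

*Proof.* Taking a convex combination with weights proportional to the heights reduces the claim to $m=1$. Let $u,v$ be the input vectors. Prefix and suffix sums carry every $u_b$ on $\sum u$, and every $v_c$ on $\sum v$, in size $O(W)$.

The numbers $\sum_{b,c}E(a,b,c)u_bv_c$ are obtained by diagonal scalings, one convolution of the scaled inputs, and one convolution with $q$, reversing a sequence if necessary. Lemma 1 carries them on $W^{O(1)}\kappa(\sum u)(\sum v)$. For a suitable $c_1$ we may enlarge this carrier to $(\sum u)(\sum v)$. The gates with the plus sign are the required outputs. ∎

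### 2.2 Blurred convolution

Put $G_v(t)=e^{-t^2/2v}$ and $G_v(i,j,k)=G_v(i+j+k)$. Intervals of indices consist of integers. Expanding the square gives

$$G_v(i_0+a,\,j_0+b,\,k_0+c)=\rho(a,b,c)\,G_v(a,b,c),\tag{1}$$

where $\rho$ is a positive rank-one tensor. So translating a box is a rescaling.

For $N$ a power of two, let $\tau_3(N)$ be the cost of $G_N$ on $[0,N)^3$, and let $\tau_2(N)$ be its cost on $[0,N)^2\times\{0\}$. Both are at least $N$. We bound them by recursion, using three lemmas. The first frees a constant from a Gaussian tensor, to serve as the "1" in Lemma 2.

**Lemma 3.** *On a box $[0,W_1)\times[0,W_2)\times[0,W_3)$, let $0\le\eta\le\min G_v$. Then the cost of $G_v-\eta$ is at most an absolute constant times the cost of $G_v$.*

*Proof.* Put $\xi_1=e^{-(a+1/2)/v}$, $\xi_2=e^{-b/v}$ and $\xi_3=e^{-c/v}$, all of which lie in $(0,1]$. For $t=a+b+c$,

$$\Delta(a,b,c):=G_v(t)-G_v(t+1)=G_v(t)\big[(1-\xi_1)+\xi_1(1-\xi_2)+\xi_1\xi_2(1-\xi_3)\big].$$

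Thus $\Delta$ is a sum of three rescalings of $G_v$. Telescoping towards the far corner of the box gives

$$G_v-\min G_v=\sum_{a\le a'<W_1-1}\!\!\Delta(a',b,c)+\sum_{b\le b'<W_2-1}\!\!\Delta(W_1-1,b',c)+\sum_{c\le c'<W_3-1}\!\!\Delta(W_1-1,W_2-1,c').$$

Each sum is $\Delta$ composed with total sums and prefix sums, which have linear size. Finally, add the nonnegative constant $\min G_v-\eta$. ∎

The second lemma moves one index to a coarser lattice.

**Lemma 4 (Thinning).** *Let $h$ and $v$ be powers of two, with $v$ sufficiently large in terms of $h$. Let $R$ be an integer with $v\le R\le64v$, let $X_1,X_2,X_3\subseteq[-R,R]$, and put $Y=h\mathbb Z\cap[-4R,4R]$. Then*

$$\operatorname{cost}\big(G_v|_{X_1\times X_2\times X_3}\big)\le\operatorname{cost}\big(G_{v/2}|_{Y\times X_2\times X_3}\big)+O\big(h\,\tau_2(v/2h)\big)+O_h\big(v\log v+\tau_2(v/2)\big).$$

*The first implied constant is absolute. If $X_3=\{0\}$, the term $\tau_2(v/2)$ can be omitted.*

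*Proof.* Put $\mu=h\sqrt{2/(\pi v)}$ and $t=(i-j-k)/2$. Completing the square gives

$$T_y(i,j,k):=\mu\,e^{-(i-y)^2/v}\,G_{v/2}(y,j,k)=G_v(i,j,k)\;\mu\,e^{-2(y-t)^2/v}.\tag{2}$$

By Poisson summation,

$$\mu\sum_{y\in h\mathbb Z}e^{-2(y-t)^2/v}=1+2\sum_{r\ge1}e^{-\pi^2vr^2/2h^2}\cos(2\pi rt/h).$$

On $[-R,R]^3$ we have $|t|\le3R/2$. The points $y\notin Y$ therefore satisfy $|y-t|\ge2v$ and contribute $O(\mu e^{-8v})$. Since $\pi^2/2>4$, for large $v$ we obtain

$$G_v=\sum_{y\in Y}T_y+\delta(t)\,G_v,\qquad|\delta(t)|\le e^{-4v/h^2}.\tag{3}$$

Let $W=v/8h$, which is a multiple of $h$ for large $v$. We set aside the $O(h)$ points of $Y_0=Y\cap W\mathbb Z$ to absorb the error.

*The terms with $y\notin Y_0$.* Their sum is $G_{v/2}|_{Y\times X_2\times X_3}$ composed with the matrix $\mu e^{-(i-y)^2/v}\mathbf 1[y\notin Y_0]$. On writing $y=-hy'$, this matrix becomes a rescaling of $e^{-2hiy'/v}$, and hence of $G_{v/2h}(i,y',0)$. Its dimensions are $O(v)\times O(v/h)$. Cut it into $O(h)$ blocks of side at most $v/2h$. By (1), it has a positive linear circuit of size $O(h\,\tau_2(v/2h))$.

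*The remaining terms.* Cut $[-R,R]^3$ into $O(h^3)$ boxes with sides at most $W$. Fix one box, with local coordinates $(a,b,c)$. On it, every $T_y$ is a rescaling of $G_{v/2}(b+c)$ and has cost $O(\tau_2(v/2))$.

Choose $y\in Y_0$ with $|y-t|\le2W$ throughout the box. Compute the other terms of $Y_0$ directly, and for this $y$ write

$$T_y=\rho'\,G_{v/2}(b+c),\qquad G_v(i,j,k)=\rho\,G_v(a+b+c),\qquad\eta=e^{-4W^2/v},$$

where $\rho,\rho'$ are positive and have rank one. By Lemma 3, $T_y-\eta\rho'$ has cost $O(\tau_2(v/2))$. What is left of (3) is $\eta\rho'(1+E)$, where

$$E=\frac{\rho\,e^{-a^2/v}}{\eta\rho'}\;\cdot\;e^{-(b+c)^2/v}\;\cdot\;e^{(a-b-c)^2/2v}\,\delta(t).$$

This tensor is simple, because $t$ is a function of $a-b-c$. On the box, $\rho\le e^{9W^2/2v}G_v(i,j,k)$, while (2) gives $\rho'\ge T_y\ge\mu e^{-8W^2/v}G_v(i,j,k)$. Also $|a-b-c|\le2W$. For large $v$, the height of $E$ is therefore at most

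$$\mu^{-1}\exp\big(19W^2/v-4v/h^2\big)\le e^{-3v/h^2}\le W^{-c_1}.$$

By Lemma 2, $\eta\rho'(1+E)$ has cost $O(W\log W)$.

If $X_3=\{0\}$, use boxes whose third side is $\{0\}$. Then the tensors $T_y$ and $T_y-\eta\rho'$ are nonnegative and have rank at most one, so each costs $O(W)$ on a box. ∎

After all three indices are thinned, the side of the box is about $h$ times the variance, in lattice units. Cutting it into cubes would give about $h^3$ subproblems, each smaller by a factor of about $h^2$. That is too many. The third lemma reduces their number to $O(h^2)$ by letting all cubes on a diagonal line share one circuit.

**Lemma 5 (Folding).** *Let $B$ be a positive integer, and let $N$ be a power of two that is sufficiently large in terms of $B$. On a cube of side $BN$, the tensor $G_N$ has cost $O(B^2\tau_3(N))+O_B(N\log N)$. The first implied constant is absolute.*

*Proof.* By (1) we may take the cube to be $[0,BN)^3$. Write

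$$(i,j,k)=N(I_1,I_2,I_3)+(a,b,c),\qquad0\le a,b,c<N.$$

Split the tensor into $9^3$ parts according to the residues of the $I_l$ modulo 9. After another translation, it suffices to treat $I_l\in9\mathbb Z\cap[0,B)$.

Let $\Omega$ be the set of $x\in(3\mathbb Z)^3$ with $x_1+x_2+x_3=0$ and $|x_l|\le B$. It has $O(B^2)$ elements. Define

$$\omega_z(NI+a)=\exp\big(-\tfrac32N(I-z)^2-3(I-z)a\big),\qquad\rho_x(i,j,k)=\omega_{x_1}(i)\,\omega_{x_2}(j)\,\omega_{x_3}(k).$$

With $\eta=e^{-9N/2}$, put

$$T(i,j,k)=\sum_{x\in\Omega}\rho_x(i,j,k)\,\big(G_N(a,b,c)-\eta\big).$$

Each summand is the tensor $G_N-\eta$ on $[0,N)^3$, composed with three maps of the form $u\mapsto\big(\sum_I\omega_z(NI+a)\,u_{NI+a}\big)_a$. By Lemma 3, $T$ has cost $O(B^2\tau_3(N))+O_B(N)$.

It remains to compute $G_N-T$ on each of the $O(B^3)$ cubes $(I_1,I_2,I_3)$. Put $D=I_1+I_2+I_3$ and $x^*=(I_1,I_2,I_3)-\frac D3(1,1,1)$, which lies in $\Omega$. On this cube,

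$$G_N(i,j,k)=e^{-ND^2/2-D(a+b+c)}\,G_N(a,b,c)=\rho_{x^*}\,G_N(a,b,c).$$

Every other point of $\Omega$ is $x=x^*-\zeta$, where $\zeta\in(3\mathbb Z)^3$ is nonzero and has sum zero. Hence $\|\zeta\|_2^2\ge18$ and $3|\zeta_l|\le\zeta_l^2$. It follows that

$$\frac{\rho_x}{\rho_{x^*}}=\exp\Big(-\tfrac32N\|\zeta\|_2^2-3(\zeta_1a+\zeta_2b+\zeta_3c)\Big)\le e^{-N\|\zeta\|_2^2/2}\le e^{-9N}.$$

Now

$$G_N-T=\eta\rho_{x^*}\Big[1-\sum_{x\ne x^*}\frac{\rho_x}{\rho_{x^*}}\cdot\frac{G_N(a+b+c)-\eta}{\eta}\Big].$$

The sum consists of $O(B^2)$ simple tensors of height $e^{-9N/2}$. For large $N$, Lemma 2 applies. ∎

**Theorem 1 (Blurred convolution).** *For every $\varepsilon>0$ and every power of two $N$, we have $\tau_3(N)=O_\varepsilon(N^{1+\varepsilon})$. Consequently, for $B\ge1$ and sequences $u,v$ supported on $[-BN,BN]$, a positive bilinear circuit of size $O_\varepsilon(B^3N^{1+\varepsilon})$ computes exactly all the numbers*

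$$\sum_{i,j}u_iv_j\,e^{-(k-i-j)^2/2N},\qquad|k|\le BN.$$

*Proof.* We first bound $\tau_2$. Apply Lemma 4 with $v=R=N$ and $X_3=\{0\}$. The remaining matrix $G_{N/2}(hy',j,0)$ is a rescaling of $G_{N/2h}(y',j,0)$, and it splits into $O(h)$ blocks of side at most $N/2h$. So for an absolute constant $C$ and all large $N$,

$$\tau_2(N)\le Ch\,\tau_2(N/2h)+O_h(N\log N).$$

Choose $h$ with $Ch\le\frac12(2h)^{1+\varepsilon}$. Induction gives $\tau_2(N)=O_\varepsilon(N^{1+\varepsilon})$.

For $\tau_3$, apply Lemma 4 to the three indices in turn, with $(v,R)$ equal to $(N,N)$, $(N/2,4N)$ and $(N/4,16N)$. What remains is a restriction of $G_{N/8}$ on $(h\mathbb Z\cap[-64N,64N])^3$. After dividing the indices by $h$, this is $G_{N'}$ with $N'=N/8h^2$, on a cube of side $O(hN')$. Lemma 5 gives, with an absolute constant $C'$,

$$\tau_3(N)\le C'h^2\,\tau_3(N/8h^2)+O_{h,\varepsilon}(N^{1+\varepsilon}).$$

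Choose $h$ with $C'h^2\le\frac12(8h^2)^{1+\varepsilon}$ and use induction again.

For the last assertion, cut $G_N(i,j,-k)$ into $O(B^3)$ cubes and use (1). ∎

**Remark 1.** Plain convolution is hard for positive circuits because its tensor vanishes off the plane $i+j=k$, so no product gate can serve two points of that plane. The blurred tensor has no zero entries.

### 2.3 Merging blocks of observations

Let $n=2^L$ with $L$ large, and arrange the observations in a complete binary tree. A block at level $\ell$ contains $s=2^\ell$ observations. Put

$$\Lambda=4L^4,\qquad r_\ell=\Lambda-\ell L^3,\qquad I_\ell=[-r_\ell s,\,r_\ell s].$$

Define finitely supported kernels on $\mathbb Z$ by

$$\psi_0=G_\Lambda\mathbf 1_{[-\Lambda-1,\Lambda+1]},\qquad\varphi_s=G_s\mathbf 1_{[-4\Lambda s,4\Lambda s]},\qquad\psi_{\ell+1}=\psi_\ell*\psi_\ell*\varphi_s .$$

The blurred sequence of a block $A$ at level $\ell$ is $U_A=e_A*\psi_\ell$. If two such blocks have blurred sequences $U_1,U_2$, their parent has blurred sequence $U_1*U_2*\varphi_s$.

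Theorem 1 will handle the parts of $U_1,U_2$ inside $I_\ell$. To restore the parts outside exactly, we use two estimates proved in Appendix B. For $|\theta|\le1$ and $\Lambda|\theta|\le R\le\Lambda$,

$$\sum_te^{\theta t}\psi_\ell(t)\le\exp\Big(s\Big[\frac{\Lambda\theta^2}2+2L\Big]\Big),\tag{4}$$

$$\sum_{|t|>Rs}e^{\theta t}\psi_\ell(t)\le2\exp\Big(s\Big[\frac{\Lambda\theta^2}2-\frac{(R-\Lambda|\theta|)^2}{2\Lambda}+2L\Big]\Big).\tag{5}$$

Set $H_0=1$ and $H_{\ell+1}=(2s)^{c_0}H_\ell^2$, so that $\log H_\ell=O(s)$. Also set

$$\eta_{\ell,r}=\exp\big(-s\,[\,r^2/2\Lambda+\ell+1\,]\big).$$

The **state** of a block $A$ at level $\ell$ consists of three families of gates.

1. The values $P_{A,r}=Q_A(e^{r/\Lambda})$, for integers $|r|\le\Lambda$.
2. The gates that carry $e^{rm/\Lambda}e_A(m)$ on $H_\ell P_{A,r}$, for $|r|\le\Lambda$ and $0\le m\le s$.
3. The values on $I_\ell$ of $X_A=U_A\mathbf 1_{I_\ell}-D_A$. Here $D_A(rs)=\eta_{\ell,r}P_{A,r}$ for integers $|r|\le r_\ell$, and $D_A$ is zero elsewhere.

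The sparse sequence $D_A$ is a reserve that will absorb the correction at the next merge.

**Proposition 1.** *The state of a leaf is computed from $(g_i,f_i)$ by a positive linear circuit of size $L^{O(1)}$. The state of a block of size $2s$ is computed from the states of its children by a positive bilinear circuit of size $O_\varepsilon(s^{1+\varepsilon}L^{O(1)})$.*

*Proof.* At a leaf, $P_{A,r}=g_i+e^{r/\Lambda}f_i$, and both of its summands are carried on it. Moreover,

$$X_A(r)=e^{-r^2/2\Lambda}\Big[(1-e^{-1})\,g_i+(e^{-1/2\Lambda}-e^{-1})\,e^{r/\Lambda}f_i\Big]$$

has nonnegative coefficients.

Now let $A$ have children $1$ and $2$ at level $\ell$. The first family is given by $P_{A,r}=P_{1,r}P_{2,r}$. The second follows from Lemma 1, because the *tilting* $x(t)\mapsto e^{\theta t}x(t)$ commutes with convolution.

For the third family, put $U_j^{\rm in}=U_j\mathbf 1_{I_\ell}=X_j+D_j$ and $U_j^{\rm out}=U_j-U_j^{\rm in}$. Then

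$$U_A=\big(X_1*U_2^{\rm in}+D_1*X_2\big)*\varphi_s+D_1*D_2*\varphi_s+E,\tag{6}$$

where

$$E=\big(U_1^{\rm out}*U_2+U_1^{\rm in}*U_2^{\rm out}\big)*\varphi_s .$$

We need (6) at the points $k\in I_{\ell+1}$. For each such $k$, let $r$ be an integer nearest to $k/2s$. Then $|r|\le r_{\ell+1}$ and $|k-2sr|\le s$.

*The first term.* For $y,y'\in I_\ell$ we have $|k-y-y'|\le4\Lambda s$, and there $\varphi_s=G_s$. Two applications of Theorem 1 compute this term in size $O_\varepsilon(\Lambda^3s^{1+\varepsilon})$.

*The second term.* At each $k$, it is a nonnegative combination of the $O(\Lambda^2)$ products $P_{1,r'}P_{2,r''}$. The coefficient of $P_{1,r}P_{2,r}=P_{A,r}$ is

$$\eta_{\ell,r}^2\,G_s(k-2sr)\ge e^{-s/2}\eta_{\ell,r}^2\ge2e^{-2s}\eta_{\ell,r}^2=2\eta_{\ell+1,r}.\tag{7}$$

*The third term.* Tilt by $\theta=r/\Lambda$. We recompute the tilted sequences $U_j$ in carried form, applying Lemma 1 to the second family of each child and the tilted kernel $\psi_\ell$. All sequences involved have length $O(s\Lambda L)=e^{O(L)}$. By (4), the tilted $U_j$ and $U_j^{\rm in}$ are carried on

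$$\exp\big(sr^2/2\Lambda+O(sL)\big)\,P_{j,r}.$$

Outside $I_\ell$, the sequence $U_j$ involves only the values $\psi_\ell(t)$ with $|t|>(r_\ell-1)s$. We compute $U_j^{\rm out}$ using only that part of the kernel. Apply (5) with $R=r_\ell-1$. Since $R-|r|\ge L^3-1$, we have $(R-|r|)^2/2\Lambda\ge L^2/10$. The carrier of the tilted $U_j^{\rm out}$ thus gains a factor $e^{-sL^2/10}$.

The tilted $\varphi_s$ is at most $e^{s/2}$. So Lemma 1 carries the tilted $E$ on

$$\exp\big(sr^2/\Lambda-sL^2/10+O(sL)\big)\,P_{A,r}.$$

Removing the tilt at $k$ multiplies this by $e^{-\theta k}\le e^{-2sr^2/\Lambda+s}$. For large $L$, the resulting multiplier is less than $\eta_{\ell+1,r}=\exp(-sr^2/\Lambda-2s(\ell+2))$. We therefore obtain the gate

$$\eta_{\ell+1,r}P_{A,r}+E(k).\tag{8}$$

The convolutions are performed once for each $r$, in total size $sL^{O(1)}$.

*Assembly.* In the second term at $k$, lower the coefficient of $P_{A,r}$ by $\eta_{\ell+1,r}$. If $k=2sr$, lower it by the same amount again. By (7) it stays nonnegative. Add the first term and the gate (8). By (6), the result is $U_A(k)-D_A(k)=X_A(k)$.

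Every product above multiplies a linear function of one child's state by a linear function of the other's, so the circuit is bilinear. ∎

At the root, the blur can be removed from the likelihood without subtraction.

**Proposition 2.** *Let $A$ be the root. For every $x\in[1,e^{1/8}]$, the value $Q_A(x)$ is a linear combination of the state of $A$, with nonnegative coefficients that depend only on $x$ and $n$.*

*Proof.* Write $x=e^\theta$. Since $U_A=e_A*\psi_L$,

$$Q_A(x)\sum_te^{\theta t}\psi_L(t)=\sum_{y\in I_L}e^{\theta y}\big(X_A(y)+D_A(y)\big)+\sum_{m=0}^n\kappa_m\,e_A(m),$$

where $\kappa_m=\sum_{y\notin I_L}e^{\theta y}\psi_L(y-m)$. Apply (5) with $R=\Lambda/2\le r_L-1$. As $0\le\theta\le1/8$, it gives

$$\kappa_m\le2\exp\big(n[-\Lambda/16+2L+1]\big).$$

The second family of the state therefore carries $\sum_m\kappa_me_A(m)$ on $e^{-n\Lambda/16+O(nL)}P_{A,0}$. For large $L$, we may enlarge this carrier to $D_A(0)=e^{-n(L+1)}P_{A,0}$. Hence $D_A(0)+\sum_m\kappa_me_A(m)$ is a nonnegative combination of the state. So are all the other terms on the right, and the factor multiplying $Q_A(x)$ is a positive constant. ∎

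## 3 Generalization to $K$-mixtures

The array $M$ does not factor over the components. The multilinear map from the data to the likelihood is nevertheless a restriction of a tensor power of the two-component map, and this is all we need.

Call a circuit **bracketed** if its gates can be assigned to the nodes of a binary tree with leaves $1,\dots,n$ so that:

- the inputs $F_{ij}$ belong to leaf $i$, and the outputs belong to the root;
- a linear gate takes its arguments from its own node;
- a product gate takes one argument from each child of its node.

A bracketed circuit may have constants of either sign. The dynamic program and the FFT product tree are both bracketed.

**Theorem 2.** *Fix $K\ge2$, a Beta-Liouville prior and $\varepsilon>0$. For every $n$, the polynomial $Z(F)$ is computed exactly by a positive bracketed circuit of size $O(n^{K-1+\varepsilon})$.*

*Proof.* Appending a row $(1,\dots,1)$ to $F$ does not change $Z$. Substituting such rows into a circuit and propagating constants keeps it positive and bracketed. We may therefore assume that $n=2^L$ with $L$ large. Put $d=K-1$, and use Section 2 with $\varepsilon'=\varepsilon/2d$ in place of $\varepsilon$.

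That construction is a multilinear map $\mathcal S$ from $n$ vectors $(g_i,f_i)\in\mathbb R^2$ to the root state. Replace each leaf map by its $d$-th tensor power. Replace each merge $\Phi_3(\Phi_1u\circ\Phi_2v)$ by

$$\Phi_3^{\otimes d}\big(\Phi_1^{\otimes d}u\circ\Phi_2^{\otimes d}v\big).$$

The new circuit is positive and bracketed. It computes the multilinear map $\mathcal S^{\otimes d}$ on inputs $V_i\in(\mathbb R^2)^{\otimes d}$, as one checks on pure tensors.

If a linear circuit has size $S$, applying it along one axis at a time computes its $d$-th tensor power in size $O(dS^d)$. By Proposition 1, the total size is

$$\sum_{s=1,2,4,\dots,n}\frac ns\,O\big(s^{1+\varepsilon'}L^{O(1)}\big)^d=O\big(n^{d+\varepsilon/2}L^{O(d)}\big).\tag{9}$$

Let $\nu_x\ge0$ be the coefficient vector from Proposition 2. For $x_1,\dots,x_d\in[1,e^{1/8}]$,

$$\big\langle\nu_{x_1}\otimes\dots\otimes\nu_{x_d},\ \mathcal S^{\otimes d}(V_1,\dots,V_n)\big\rangle=\prod_{i=1}^n\big\langle(1,x_1)\otimes\dots\otimes(1,x_d),\ V_i\big\rangle.\tag{10}$$

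For pure tensors $V_i$, this is a product of $d$ instances of Proposition 2. Multilinearity extends it to all $V_i$.

Fix $\lambda_1,\dots,\lambda_d>0$, and index the entries of $V_i$ by $\{0,1\}^d$. Put $F_{iK}$ at the origin, $\lambda_jF_{ij}$ at the $j$-th unit vector, and zero elsewhere. The right side of (10) becomes

$$\prod_{i=1}^n\Big(F_{iK}+\sum_{j\le d}\lambda_jx_jF_{ij}\Big).$$

When $w_j/w_K=\lambda_jx_j$, this is $w_K^{-n}$ times the likelihood at $\mathbf w$. So one copy of the circuit serves all $\mathbf w$ whose log-ratios $\log(w_j/w_K)$ lie in a given cube of side $1/8$: each of these likelihoods is a nonnegative combination of its outputs.

By Appendix A, $Z$ is exactly a positive combination of likelihoods at finitely many points $\mathbf w$, all of whose coordinates are at least $n^{-O(1)}$. Their log-ratios are covered by $O(L^d)$ such cubes. Use one copy of the circuit for each cube. Within each cube, sum the coefficient vectors of its points in advance, with their cubature weights. Then $Z$ is a single nonnegative combination of the outputs of all the copies. By (9), the size is $O(n^{d+\varepsilon})$. ∎

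**Remark 2.** For a Dirichlet prior, the coefficient of $\prod_iF_{i,z_i}$ in $Z$ is the probability that a Pólya urn produces the colours $z_1,\dots,z_n$. Theorem 2 thus gives an exact sum-product network for this distribution. For two colours its size is $O(n^{1+\varepsilon})$.

### 3.1 Posterior summaries and round-off

Let $z_i$ denote the latent component of observation $i$.

**Corollary 1.** *Under the assumptions of Theorem 2, each of the following can be computed exactly by a positive circuit of size $O(n^{K-1+\varepsilon})$, followed by one division per output:*

1. *all $nK$ posterior class probabilities, and hence all $n$ local false discovery rates when $K=2$;*
2. *any fixed posterior mixed moment of $\mathbf w$ with nonnegative integer exponents;*
3. *for $K=2$, the posterior distribution function of $w$ at any fixed point of $(0,1)$.*

*Proof.* We have $P(z_i=j\mid F)=F_{ij}\,(\partial Z/\partial F_{ij})/Z$. Reverse-mode differentiation computes all the derivatives with a constant-factor overhead (Baur and Strassen, 1983). It only adds and multiplies gate values and constants of the original circuit, so it preserves positivity.

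The numerator of a mixed moment is $Z$ with a fixed number of unit rows appended to $F$.

The numerator of the distribution function is the integral of the likelihood against a truncated Beta density. The proof of Theorem 2 uses the prior only through its cubature rule, and Appendix A supplies one for this measure too. ∎

**Corollary 2.** *Suppose that the inputs are exact, that every stored constant and every operation has relative error at most $u<1$, and that there is no overflow or underflow. For all $F\ge0$, the circuit of Theorem 2 returns a value between $(1-u)^mZ$ and $(1+u)^mZ$, where $m=O(n^{1+\varepsilon})$ does not depend on $F$.*

*Proof.* Suppose that the arguments of a gate satisfy such bounds with exponents $m'$ and $m''$. All terms are nonnegative, so a linear gate has exponent at most $\max(m',m'')+3$, and a product gate has exponent at most $m'+m''+1$. The exponent of a merged state is therefore at most the sum of the children's exponents plus a constant times the depth of the merge.

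A tensor power multiplies depth by at most $d$, so this depth is $O(s^{1+\varepsilon'}L^{O(1)})$. Summing over the tree gives $O(n^{1+\varepsilon})$. The final linear combination, arranged as a balanced sum, adds $O(L)$. ∎

## 4 Lower bounds

For $K=2$, every circuit for $Z$ has size $\Omega(n)$, because $Z$ depends on all $2n$ inputs. For larger $K$, the exponent of Theorem 2 is optimal among bracketed circuits.

**Proposition 3.** *Fix $K\ge2$ and a Beta-Liouville prior. Every bracketed circuit for $Z$, with constants of either sign, has size $\Omega(n^{K-1})$. If its tree adds one observation at a time, it has size $\Omega(n^K)$.*

*Proof.* Let $A$ be a node with $a$ observations. Following the path from $A$ to the root shows that $Z=\sum_gg\,h_g$, where $g$ ranges over the gates and inputs at $A$, and $h_g$ depends only on the rows outside $A$.

Arrange the coefficients of $Z$ in a matrix, with rows indexed by the label assignments inside $A$ and columns by those outside. The number of terms in the sum above is at least the rank of this matrix. Its entries are $\mathbb E[\mathbf w^{\mathbf c}\mathbf w^{\mathbf c'}]$, where $\mathbf c,\mathbf c'$ are the count vectors of the two assignments.

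On the simplex, the monomials of degree $a$ span all polynomials of degree at most $a$ in $K-1$ variables. The pairing $(p,q)\mapsto\mathbb E[pq]$ is positive definite, because the prior has a density. The rank is therefore at least

$$\binom{\min(a,n-a)+K-1}{K-1}.$$

Every binary tree has a node with $n/3\le a\le2n/3$, which proves the first claim. A tree that adds one observation at a time has a node of every size. Summing over these nodes proves the second. ∎

The positive construction also has to avoid producing the coefficient array.

**Proposition 4.** *For fixed $K\ge2$, every positive bracketed circuit that outputs all the coefficients $M(\mathbf c)$ has size $\Omega(n^K)$.*

*Proof.* Delete wires with constant zero, gates that compute zero, and gates that lead to no output. Nothing cancels, and all monomials of an output have the same count vector. Hence all monomials of any remaining gate have the same count vector.

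Consider a node whose children have $a\ge b$ observations. Every one of the $K^n$ label assignments occurs in an output, and its monomial is formed through a product gate at this node. Different pairs of count vectors in the children require different product gates. The node thus has at least

$$\binom{a+K-1}{K-1}\binom{b+K-1}{K-1}\ge\frac{a^{K-1}b}{(K-1)!}\ge\frac{(a+b)^K-a^K-b^K}{2^{K-1}K!}$$

gates. Summed over the tree, the numerators on the right telescope to $n^K-n$. ∎

## 5 Conclusion

For fixed $K$ and a fixed Beta-Liouville prior, the smallest bracketed circuit for the marginal likelihood has size $n^{K-1+o(1)}$, whether or not it may subtract. The $O(n^K)$ program of Meshcheryakov (2026) is optimal in two narrower classes: bracketed circuits that add one observation at a time, and positive bracketed circuits that output the coefficient array. Outside these classes, a factor of almost $n$ can be saved while remaining exact and in the log-domain.

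The result counts arithmetic operations with precomputed real constants. It does not bound bit complexity, and we have not implemented the construction. It remains open whether $n^{\varepsilon}$ can be replaced by a small power of $\log n$, and whether circuits that are not bracketed can beat the exponent $K-1$ when $K\ge3$.

## A Cubature for the Beta-Liouville distribution

We use two classical facts (Szegő, 1975, Chapters 3 and 4). First, the $n$-point Gauss rule of a density on an interval has positive weights and is exact up to degree $2n-1$. Its nodes are the zeros of the $n$-th orthogonal polynomial, and they lie inside the interval. Second, for $\mathrm{Beta}(a,b)$ this polynomial is

$${}_2F_1(-n,\,n+a+b-1;\,a;\,\xi)=1-\frac{n(n+a+b-1)}a\,\xi+\cdots .$$

The reciprocals of the nodes therefore sum to $n(n+a+b-1)/a$, so every node is $\Omega(n^{-2})$. By symmetry, the same bound holds for its distance from 1.

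A Beta-Liouville vector has $w_K=1-\xi_1$ and $(w_1,\dots,w_{K-1})=\xi_1\mathbf p$, where $\xi_1$ is a Beta variable and $\mathbf p$ is an independent Dirichlet vector (see Meshcheryakov, 2026, Appendix A). Stick-breaking expresses $\mathbf p$ through independent Beta variables $\xi_2,\dots,\xi_{K-1}$. Each $w_j$ is then a product of factors $\xi_l$ or $1-\xi_l$, with at most one factor for each $l$.

The likelihood consequently has degree at most $n$ in each $\xi_l$, and the product of the $K-1$ Gauss rules integrates it exactly. This rule has positive weights, and at each of its nodes every $w_j$ is $\Omega(n^{-2(K-1)})$.

For Corollary 1, restrict the $\mathrm{Beta}(a,b)$ density to $[0,x]$, with $x\in(0,1)$ fixed. By exactness of the Gauss rule, its smallest node for a measure $\pi$ equals

$$\min_{p\ne0,\ \deg p<n}\ \frac{\int\xi\,p^2\,d\pi}{\int p^2\,d\pi}.$$

On $[0,x]$ the restricted density is within constant factors of $\xi^{a-1}$, which is a rescaled $\mathrm{Beta}(a,1)$ density. So the smallest node is again $\Omega(n^{-2})$, and the largest is below $x$.

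## B Proofs of the kernel estimates

Let $|\theta|\le1$. Completing the square gives

$$\sum_te^{\theta t}\psi_0(t)\le(2\Lambda+3)\,e^{\Lambda\theta^2/2},\qquad\sum_te^{\theta t}\varphi_s(t)\le e^{s/2}\big(1+\sqrt{2\pi s}\big)\le e^{2s}.$$

Such sums multiply under convolution. By induction on $\ell$,

$$\sum_te^{\theta t}\psi_\ell(t)\le\exp\big(s\,[\,\Lambda\theta^2/2+\log(2\Lambda+3)+\ell\,]\big).$$

For large $L$ we have $\log(2\Lambda+3)+\ell\le2L$, which proves (4).

For (5), put $\theta'=R/\Lambda$, so that $|\theta|\le\theta'\le1$. By (4),

$$\sum_{t>Rs}e^{\theta t}\psi_\ell(t)\le e^{-(\theta'-\theta)Rs}\sum_te^{\theta't}\psi_\ell(t)\le\exp\Big(s\Big[\frac{\Lambda\theta^2}2-\frac{(R-\Lambda\theta)^2}{2\Lambda}+2L\Big]\Big).$$

The kernel is even, so the sum over $t<-Rs$ satisfies the same bound with $-\theta$ in place of $\theta$. Adding the two bounds gives (5). ∎
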